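# A short proof of universal prediction for bounded ergodic time series

Claude

*Autonomous unpublished manuscript*

**Abstract**

Györfi and Lugosi showed that an exponentially weighted average of partitioning estimates attains, almost surely, the least possible average squared error on every bounded stationary ergodic process. We give a short proof of this theorem. One elementary lemma, applied on two different probability spaces, shows both that no strategy beats the Bayes predictor and that no elementary predictor beats the weighted average. The proof uses no martingale limit theorem and no generalized ergodic theorem, and the partitions need not be nested. The method also covers generalized linear estimates.

## 1 Introduction

A bounded ergodic time series can be predicted, in the long run, as well as if its distribution and its whole past were known. Györfi and Lugosi [9] proved this for a particularly simple strategy. This note gives a correspondingly simple proof.

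Fix $B>0$. Numbers $y_1,y_2,\ldots$ in $[-B,B]$ are revealed one by one, and $y_i^j$ stands for $(y_i,\ldots,y_j)$. A *prediction strategy* $g$ forecasts $y_t$ by a measurable function $g_t=g_t(y_1^{t-1})$. For any sequence $a=\{a_t\}$ of forecasts, write $L_0(a)=0$ and

$$L_n(a)=\frac1n\sum_{t=1}^n (y_t-a_t)^2 .$$

Suppose that the data come from a stationary ergodic process $\{Y_t\}_{-\infty}^{\infty}$ with values in $[-B,B]$. Its past $Y_{-\infty}^{-1}$ lies in the compact metrizable space $K=[-B,B]^{\{\ldots,-2,-1\}}$. For a bounded Borel function $f$ on $K$, let $L_n(f)$ be the error of the forecasts $f(Y_{-\infty}^{t-1})$, and put

$$L(f)=\mathbf E\left\{\left(Y_0-f(Y_{-\infty}^{-1})\right)^2\right\}.$$

The *Bayes predictor* $f^*:K\to[-B,B]$ is given by $f^*(Y_{-\infty}^{t-1})=\mathbf E\{Y_t\mid Y_{-\infty}^{t-1}\}$. It minimizes $L$, and we set $L^*=L(f^*)$.

**Definition 1** *A strategy $g$ is* universal *if $L_n(g)\to L^*$ almost surely for every stationary ergodic process with $\mathbf P\{|Y_0|\le B\}=1$.*

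Universal strategies were constructed by Algoet [1] and by Morvai, Yakowitz, and Györfi [13]. The strategy of [9] follows work of Györfi, Lugosi, and Morvai [10] on binary sequences, and Nobel [14] obtained a similar result independently. For unbounded processes see Györfi and Ottucsák [11] and Biau, Bleakley, Györfi, and Ottucsák [5].

The proof in [9] combines a bound for exponential weights and the ergodic theorem with three quoted results: Algoet's lower bound $\liminf_n L_n(g)\ge L^*$ [2], Breiman's generalized ergodic theorem [6], and the martingale convergence theorem. Gaillard and Baudin [8], working with another strategy, clarified the analysis by separating its deterministic and stochastic parts. They still rely on all three results.

The proof below quotes none of the three. Besides basic integration theory, it uses two textbook facts:

- *Birkhoff's ergodic theorem*, in the form: for each fixed bounded Borel function $f$ on $K$,
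$$L_n(f)\to L(f)\qquad\text{almost surely.}\tag{1}$$
- *Density of continuous functions:* for every Borel probability measure $\mu$ on $K$, the continuous functions are dense in $L^2(\mu)$.

The main saving comes from Lemma 1, which has Algoet's lower bound and the guarantee for exponential weights as two special cases. We have not seen this common derivation elsewhere, but its ingredients are known. The concavity it uses is that of Kivinen and Warmuth [12] and of [9]. The passage from a ratio of mean at most one to an almost sure comparison is taken from Algoet and Cover [3]. Making a linear term vanish under the weights is the usual potential argument (Cesa-Bianchi and Lugosi [7, Chapter 2]). The closest precedents are Vovk [17], who uses the same ratio as a supermartingale to design another algorithm, and van Erven et al. [15], who relate such moment bounds to the concavity. Comparison with continuous functions of the past appears in Vovk [16] and in [8].

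Section 2 proves the main theorem of [9] and its corollary. Section 3, which is not needed for these, treats the second strategy of [9] for bounded processes. The gaussian result of [9] is not considered.

## 2 Universality of combined partitioning estimates

We recall the strategy of [9]. For $\ell=1,2,\ldots$, let $\mathcal P_\ell$ be a partition of $\mathbb R$ into $m_\ell<\infty$ Borel cells. The *$(k,\ell)$-context* of a time $t>k$ is the string of cells of $\mathcal P_\ell$ containing $y_{t-k},\ldots,y_{t-1}$. The elementary prediction $h_t^{(k,\ell)}$ is the average of those $y_i$, $k<i<t$, for which $i$ has the same context as $t$. It is $0$ if there is no such $i$.

Take positive numbers $q_{k,\ell}$, $k,\ell\ge1$, with sum one, and let $c=8B^2$. The strategy is

$$g_t=\frac{\sum_{k,\ell}w_{t,k,\ell}\,h_t^{(k,\ell)}}{\sum_{k,\ell}w_{t,k,\ell}},\qquad w_{t,k,\ell}=q_{k,\ell}\,e^{-(t-1)L_{t-1}(h^{(k,\ell)})/c}.\tag{2}$$

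All these predictions lie in $[-B,B]$.

**Theorem 1** *Suppose that, for each $y\in[-B,B]$, the diameter of the cell of $\mathcal P_\ell$ containing $y$ tends to zero as $\ell\to\infty$. Then $g$ is universal.*

This contains Theorem 1 of [9], where the partitions are also required to be nested and the diameters to shrink uniformly on bounded sets.

The first lemma compares two sequences of forecasts on an arbitrary probability space.

**Lemma 1** *Let $y_t,a_t,b_t$, $t\ge1$, be random variables with values in $[-B,B]$, and put $R_n=e^{n(L_n(a)-L_n(b))/c}$. If*

$$\mathbf E\left\{R_{t-1}\,(y_t-a_t)(b_t-a_t)\right\}=0\qquad\text{for all }t\ge1,\tag{3}$$

*then $\limsup_{n}\,(L_n(a)-L_n(b))\le0$ almost surely.*

**Proof.** The function $F(z)=e^{-(y_t-z)^2/c}$ is concave where $(y_t-z)^2\le c/2=4B^2$, hence on $[-B,B]$. There it lies below its tangent at $a_t$, so

$$\frac{R_t}{R_{t-1}}=\frac{F(b_t)}{F(a_t)}\le 1+\frac2c\,(y_t-a_t)(b_t-a_t).$$

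By (3), $\mathbf ER_t\le\mathbf ER_{t-1}\le\cdots\le R_0=1$. Thus $\sum_{n\ge1} R_n/n^2$ has finite mean. Almost surely, therefore, $R_n\le n^2$ for all large $n$, that is, $L_n(a)-L_n(b)\le 2c(\ln n)/n$. $\square$

The second lemma is the standard fact that a running mean predicts nearly as well as any constant (see [7, Section 3.2]). The identity in its proof is a form of Welford's updating formula [18].

**Lemma 2** *Let $z_1,\ldots,z_N\in[-B,B]$, and let $a_j$ be the average of $z_1,\ldots,z_{j-1}$, with $a_1=0$. Then for every real $b$,*

$$\sum_{j=1}^N(z_j-a_j)^2\le\sum_{j=1}^N(z_j-b)^2+4B^2(1+\ln N).$$

**Proof.** Put $u=a_j-b$ and $d=z_j-a_j$. Since $a_{j+1}=a_j+d/j$, both sides of

$$(z_j-a_j)^2-(z_j-b)^2=(j-1)(a_j-b)^2-j(a_{j+1}-b)^2+\frac{(z_j-a_j)^2}{j}$$

equal $-u^2-2ud$. Sum over $j$. The first two terms on the right telescope to a nonpositive number, and the third is at most $4B^2/j$. $\square$

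**Proof of Theorem 1.** We apply Lemma 1 twice. In the first application the factor $y_t-a_t$ in (3) averages to zero, and in the second the factor $b_t-a_t$ does.

*Averaging over the data.* Take $y_t=Y_t$ and $a_t=f^*(Y_{-\infty}^{t-1})$, and let $b_t\in[-B,B]$ be any measurable function of $Y_{-\infty}^{t-1}$. Given $Y_{-\infty}^{t-1}$, the product $R_{t-1}(b_t-a_t)$ is fixed and $Y_t-a_t$ has mean zero. So (3) holds. Since $L_n(a)\to L^*$ by (1), the lemma gives

$$\liminf_{n\to\infty}L_n(b)\ge L^*\qquad\text{almost surely.}\tag{4}$$

In particular this holds for $b=g$.

*Averaging over the predictors.* Now fix the sequence $y_1,y_2,\ldots$, and draw the pair $(k,\ell)$ at random from $\{q_{k,\ell}\}$. Take $a_t=g_t$, which is not random, and $b_t=h_t^{(k,\ell)}$. The expectation in (3) is

$$e^{(t-1)L_{t-1}(g)/c}\,(y_t-g_t)\sum_{k,\ell}w_{t,k,\ell}\left(h_t^{(k,\ell)}-g_t\right),$$

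which is zero by (2). Every pair has positive probability, so the lemma gives

$$\limsup_{n\to\infty}L_n(g)\le\limsup_{n\to\infty}L_n(h^{(k,\ell)})\qquad\text{for every sequence and all }k,\ell.\tag{5}$$

*Approximation.* Choose a point in each nonempty set $A\cap[-B,B]$, $A\in\mathcal P_\ell$. Let $Q_\ell:K\to K$ replace each of the last $\ell$ coordinates by the chosen point of its cell, and all earlier coordinates by $0$. By hypothesis, $Q_\ell x\to x$ coordinatewise for every $x\in K$.

Let $f$ be continuous on $K$. Group the times $\ell<t\le n$ by their $(\ell,\ell)$-context, forming at most $m_\ell^\ell$ groups. Within a group, $h^{(\ell,\ell)}$ predicts the running mean and $f\circ Q_\ell$ predicts a constant. Apply Lemma 2 to each group, and bound each of the first $\ell$ errors by $4B^2$, to get

$$L_n(h^{(\ell,\ell)})\le L_n(f\circ Q_\ell)+\frac{4B^2\left(\ell+m_\ell^\ell(1+\ln n)\right)}{n}.$$

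By (5) and (1), almost surely,

$$\limsup_{n\to\infty}L_n(g)\le L(f\circ Q_\ell)\qquad\text{for all }\ell.$$

As $\ell\to\infty$, the right side tends to $L(f)$ by bounded convergence. Finally, let $f$ run through a sequence of continuous functions converging to $f^*$ in $L^2$ of the law of $Y_{-\infty}^{-1}$. Then $L(f)\to L^*$, so $\limsup_nL_n(g)\le L^*$ almost surely. With (4), this proves the theorem. $\square$

Corollary 1 of [9], obtained there from a strong law for martingale differences, also follows from (4). The argument is the usual midpoint proof of uniqueness for a strictly convex loss; compare Nobel [14].

**Corollary 1** *Every universal strategy $g$ with values in $[-B,B]$, and in particular that of Theorem 1, satisfies*

$$\lim_{n\to\infty}\frac1n\sum_{t=1}^n\left(\mathbf E\{Y_t\mid Y_{-\infty}^{t-1}\}-g_t\right)^2=0\qquad\textit{almost surely.}$$

**Proof.** Let $b_t$ be the midpoint of $g_t$ and $f^*(Y_{-\infty}^{t-1})$. By the parallelogram identity, the average above equals $2L_n(g)+2L_n(f^*)-4L_n(b)$. By universality, (1), and (4), its upper limit is almost surely at most $2L^*+2L^*-4L^*=0$. $\square$

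**Remark.** THE ROLE OF THE ERGODIC THEOREM. Lemma 2 replaces an elementary predictor by a fixed function of the past before any ergodic limit is taken. This is why Breiman's theorem is not needed. Likewise, the proof never identifies the limiting error of an elementary predictor, and only bounds it from above. This is why martingale convergence and nested partitions are not needed.

Birkhoff's theorem for bounded variables cannot be avoided, because it follows from Theorem 1 and Lemma 1. Indeed, let $\{Z_t\}$ be stationary and ergodic with values in $[0,1]$, and put $Y_t=\pm\sqrt{Z_t}$, with fair i.i.d. signs independent of $\{Z_t\}$. This process is ergodic, with $f^*=0$ and $L^*=\mathbf EZ_0$. Hence $\limsup_n n^{-1}\sum_{t=1}^nZ_t\le\lim_nL_n(g)=\mathbf EZ_0$ almost surely, and the same applies to $1-Z_t$.

## 3 Universality of combined generalized linear estimates

The second strategy of [9] differs only in its elementary predictors. For each $k$, let $\phi_1^{(k)},\phi_2^{(k)},\ldots$ be Borel functions from $[-B,B]^k$ to $[-1,1]$, and fix $\sigma>0$. Given $k,\ell$ and $t>k$, let $X_t$ be the column vector with entries $\phi_j^{(k)}(y_{t-k}^{t-1})$, $1\le j\le\ell$, and put

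$$V_t=\sigma I+\sum_{k<i<t}X_iX_i^T,\qquad \theta_t=V_t^{-1}\sum_{k<i<t}y_iX_i .$$

Now $h_t^{(k,\ell)}$ is the point of $[-B,B]$ nearest to $\theta_t^TX_t$, and is $0$ for $t\le k$. These predictors are combined by (2).

**Theorem 2** ([9, Theorem 2]) *Suppose that, for each $k$, every continuous function on $[-B,B]^k$ is a uniform limit of finite linear combinations of the $\phi_j^{(k)}$. Then the combined strategy $g$ is universal.*

In place of Lemma 2 we need its matrix version, due to Azoury and Warmuth [4]; see also Zhdanov and Kalnishkan [19]. It has the same telescoping proof.

**Lemma 3** *For every sequence in $[-B,B]$, every $\theta\in\mathbb R^\ell$, and every $n>k$,*

$$\sum_{t=k+1}^n\left(y_t-h_t^{(k,\ell)}\right)^2\le\sum_{t=k+1}^n(y_t-\theta^TX_t)^2+\sigma\|\theta\|^2+4B^2\ell\ln(1+n/\sigma).$$

**Proof.** Put $u=(\theta_t-\theta)^TX_t$, $d=y_t-\theta_t^TX_t$, and

$$D_t=(\theta_t-\theta)^TV_t(\theta_t-\theta),\qquad r_t=X_t^TV_{t+1}^{-1}X_t=1-\frac{\det V_t}{\det V_{t+1}}\in[0,1).$$

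From $V_{t+1}\theta_{t+1}=V_t\theta_t+y_tX_t$ we get $\theta_{t+1}=\theta_t+d\,V_{t+1}^{-1}X_t$, and hence $D_{t+1}=D_t+u^2+2ud+r_td^2$. The squared error of $h_t^{(k,\ell)}$ is at most $\min(d^2,4B^2)$, and $y_t-\theta^TX_t=u+d$. Therefore

$$\left(y_t-h_t^{(k,\ell)}\right)^2\le(1-r_t)d^2+4B^2r_t=(y_t-\theta^TX_t)^2+D_t-D_{t+1}+4B^2r_t .$$

Sum over $t$, using $D_{k+1}=\sigma\|\theta\|^2$, $D_{n+1}\ge0$, and

$$\sum_{t=k+1}^n r_t\le-\sum_{t=k+1}^n\ln(1-r_t)=\ln\frac{\det V_{n+1}}{\sigma^\ell}\le\ell\ln(1+n/\sigma).$$

The last step holds because $\det V_{n+1}\le(\operatorname{tr}V_{n+1}/\ell)^\ell\le(\sigma+n)^\ell$. $\square$

**Proof of Theorem 2.** Relations (4) and (5) remain valid, since their proofs required only that the elementary predictors be strategies with values in $[-B,B]$. By (5), Lemma 3, and (1), we have $\limsup_nL_n(g)\le L(f)$ almost surely whenever $f$ is a finite linear combination of the $\phi_j^{(k)}$ for one $k$, evaluated at the last $k$ coordinates.

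Such functions are dense in $L^2$ of the law of $Y_{-\infty}^{-1}$. Indeed, they approximate uniformly every continuous function of finitely many coordinates. Every continuous function on $K$ is in turn a bounded pointwise limit of these, as one sees by setting the remote coordinates to $0$. Thus $L(f)\to L^*$ along a sequence of such $f$, and (4) completes the proof. $\square$

Corollary 1 applies to this strategy too, which gives Corollary 2 of [9].
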